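# Block Size Thresholds for Message Passing on Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a NAND Markov random field with a perfect graph, the maximum a posteriori (MAP) value is the optimum of a covering linear program with one variable per maximal clique. Foulds et al. (2011) minimize this program by coordinate descent on pairs of cliques. They show that the fixed points are optimal for clique number two, and conjecture the same for all perfect graphs. We determine how far the approach can be taken by updating any $k$ cliques at once, breaking ties in the relative interior as their algorithm does. For perfect graphs with $n$ nodes and fixed clique number $\omega\ge3$, the worst ratio of a fixed point's value to the MAP value is exactly $\omega/2$ from $k=2$ up to a constant times $\log n$. It then falls to $(\omega+1)/3+\Theta(\log n/k)$ and crosses $(\omega+1)/3$ at $k=n^{1/2+o(1)}$. From there up to a small constant times $n$, it lies below $(\omega+1)/3$ by an amount of order $k/n$, up to a logarithmic factor. The lower bounds hold for every tie-breaking rule, and they also improve known locality gaps for unweighted set packing.

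## 1 INTRODUCTION

Many algorithms for MAP estimation in graphical models minimize an upper bound by block coordinate descent. They are attractive because they are monotone and need no step sizes, but they can stop at points that do not solve the underlying linear program (LP) (Kolmogorov, 2006). Later work has identified how ties should be broken (Werner et al., 2020) and has proved that several such methods converge (Voráček and Werner, 2024). Haller and Savchynskyy (2024) give a non-optimal fixed point for a clique relaxation of the stable set problem. These results do not say how bad a fixed point can be, or how its quality depends on the size of the blocks.

Perfect graphs are a natural setting for this question. The clique LP of a NAND Markov random field (NMRF) with a perfect graph is exact (Jebara, 2009), so any remaining gap is due to the algorithm. Foulds et al. (2011) introduce CD2MP, which updates two overlapping cliques at a time in the dual of this LP. It succeeded in all of their experiments, including instances where single-clique updates failed, and they point to its larger set of update directions. They prove that its fixed points are optimal for clique number two and conjecture that this extends to every perfect graph.

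This paper asks what larger sets of update directions can achieve in the worst case. After some background in Section 2, we state the answer in Section 3: for fixed clique number $\omega\ge3$ there are two thresholds, at block sizes near $\log n$ and $\sqrt n$. Section 4 constructs bad fixed points. These show in particular that the conjecture fails at clique number three, and continues to fail when pairs are replaced by blocks of a small linear size. Section 5 proves the corresponding guarantees for all perfect graphs and all nonnegative weights, assuming that ties are broken in the relative interior. Section 6 discusses what remains open.

## 2 BACKGROUND

We first describe the optimization problem, its fixed points, and the closest earlier results. We write $\log$ for the logarithm to base two and $\mathbf 1_C$ for the incidence vector of a set $C$. Constants, including those in asymptotic notation, depend only on $\omega$.

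### 2.1 Perfect Graphs and the Covering LP

An NMRF is specified by a graph $G$ and node weights $f\ge0$. Its MAP value $\alpha(f)$ is the largest weight of a stable set. The graph is *perfect* if chromatic number and clique number agree on all of its induced subgraphs. We use two standard facts (Lovász, 1972; Grötschel et al., 1988).

- **(P1)** The line graph of a bipartite multigraph is perfect.
- **(P2)** If $G$ is perfect, every nonnegative integer vector $g$ on its nodes is the sum of the incidence vectors of $\alpha(g)$ cliques, with repetitions allowed.

The covering LP has a variable for each maximal clique:

$$\min\sum_C y_C\qquad\text{s.t.}\quad \sum_{C\ni v}y_C\ge f_v\ \text{ for all }v,\qquad y\ge0. \tag{1}$$

For perfect $G$ its optimum is $\alpha(f)$. A node is *tight* if its constraint holds with equality.

### 2.2 Block Coordinate Descent

Let $y$ be feasible and let $B$ be a set of maximal cliques. Write $M_B(y)$ for the set of minimizers of (1) among vectors that agree with $y$ outside $B$.

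We call $y$ a ***$k$-fixed point*** if it lies in the relative interior of $M_B(y)$ whenever $|B|\le k$. These are the interior local minima of Werner et al. (2020), who show that choosing minimizers in the relative interior is, in a precise sense, no worse than any other rule. We call $y$ ***strict*** if $M_B(y)=\{y\}$ whenever $|B|\le k$. No monotone feasible update of at most $k$ coordinates can leave a strict $k$-fixed point, however the block is chosen.

For two overlapping cliques, $M_B(y)$ is a point or a segment, and CD2MP moves to its midpoint. We assume that a clique overlapping no other is set to its largest node weight. Then no single coordinate can be lowered at a fixed point of CD2MP, and a block of two disjoint cliques splits into two single coordinates. Every fixed point of CD2MP is therefore a 2-fixed point. Conversely, CD2MP fixes every strict 2-fixed point.

### 2.3 Local Search for Set Packing

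The constants in our results have appeared in local search for unweighted packing of $n$ sets of size $\omega$. Swaps of constant size give ratio $\omega/2+\varepsilon$, and this is tight (Hurkens and Schrijver, 1989). Swaps of size $O_\varepsilon(\log n)$ give $(\omega+1)/3+\varepsilon$ (Cygan et al., 2013, building on Halldórsson, 1995). For larger swaps, the best lower bounds that we know of are $(\omega+1)/3$ for size $O(n^{1/5})$ (Fürer and Yu, 2014) and $\omega/3$ for linear size (Sviridenko and Ward, 2013).

From this literature we take the high-girth obstruction, the random triples of Sviridenko and Ward, and the idea of counting degrees in a bipartite graph between two solutions. Its upper bounds do not apply directly to (1), where the variables are fractional and the weights are arbitrary. To our knowledge, neither the second-order terms below nor the threshold at $\sqrt n$ has a counterpart there.

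## 3 THE WORST FIXED POINT FOR EACH BLOCK SIZE

Let $\rho_\omega(n,k)$ be the supremum of $\sum_C y_C/\alpha(f)$ over all perfect graphs with at most $n$ nodes and clique number at most $\omega$, all nonzero weights $f\ge0$, and all $k$-fixed points $y$. It is nonincreasing in $k$.

**Theorem 3.1.** *Fix $\omega\ge3$. There are constants $c_1,c_2>0$ such that the following hold for all sufficiently large $n$.*

*(a) If $2\le k\le c_1\log n$, then $\rho_\omega(n,k)=\omega/2$.*

*(b) If $c_1\log n\le k\le c_1\sqrt{n\log n}$, then*
$$\rho_\omega(n,k)=\frac{\omega+1}{3}+\Theta\Big(\frac{\log n}{k}\Big).$$

*(c) If $c_2\sqrt n\,\log n\le k\le c_1n$, then*
$$\frac{\omega+1}{3}-O\Big(\frac kn\Big)\ \le\ \rho_\omega(n,k)\ \le\ \frac{\omega+1}{3}-\Omega\Big(\frac{k}{n\log(n/k)}\Big).$$

*All of the lower bounds are given by strict fixed points, with unit weights, on line graphs of bipartite multigraphs.*

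By monotonicity, the ratio is within $O(\log n/\sqrt n)$ of $(\omega+1)/3$ in the window between (b) and (c). It therefore tends to $(\omega+1)/3$ whenever $k/\log n\to\infty$ and $k/n\to0$. For clique number three, pairs give ratio $3/2$, while blocks of size $\log^2n$ and blocks of size $n/\log n$ both give $4/3$ in the limit.

The lower bounds are Theorems 4.2 and 4.4. The upper bounds are Theorems 5.2, 5.6 and 5.8.

## 4 LARGE BLOCKS DO NOT GUARANTEE OPTIMALITY

Our examples come from bipartite multigraphs $H$ whose two sides are called *pigeons* $P$ and *holes* $Q$. Write $\mathrm{Ne}(X)$ for the set of neighbors of $X$. We say that $H$ is *$k$-expanding* if $|\mathrm{Ne}(X)|>|X|$ for every $X\subseteq P$ with $1\le|X|\le k$.

**Lemma 4.1.** *Let $H$ be $k$-expanding, with $P\neq\emptyset$, maximum degree at most $\omega$, and at most $n$ edges. Its line graph, with unit weights, has a strict $k$-fixed point showing that $\rho_\omega(n,k)\ge|P|/|Q|$.*

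*Proof.* The line graph is perfect by (P1). Each of its cliques lies in the star of edges at some vertex of $H$, so its clique number is at most $\omega$. Each pigeon has two distinct neighbors, so its star is a maximal clique. All other maximal cliques are stars of holes. Set $y=1$ on pigeon stars and $y=0$ elsewhere. Then $y$ has value $|P|$ and every node is tight. Stable sets are matchings of $H$, so the MAP value is at most $|Q|$.

Let $y+d$ be feasible, where $d\ne0$ has at most $k$ nonzero entries. Put $d_q=0$ for any hole $q$ whose star is not maximal. Then $d_q\ge0$ for every hole, and $d_p+d_q\ge0$ for every edge $pq$.

If no $d_p$ is negative, then $\sum d>0$. Otherwise let $X_t=\{p:d_p<-t\}$ for $t>0$. This set has at most $k$ members, and each $q\in\mathrm{Ne}(X_t)$ has $d_q>t$. Hence
$$\sum d\ \ge\ \int_0^\infty\big(|\mathrm{Ne}(X_t)|-|X_t|\big)\,dt\ >\ 0.\qquad\square$$

### 4.1 Small Blocks

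**Theorem 4.2.** *If $\omega\ge3$, $k\ge2$ and $n\ge4\omega^{k+2}$, then $\rho_\omega(n,k)\ge\omega/2$.*

*Proof.* There is an $\omega$-regular graph of girth greater than $k$ with at most $4\omega^{k+1}$ vertices (Erdős and Sachs, 1963). Let its vertices be the holes and its edges the pigeons, joined by incidence. Any nonempty set of at most $k$ edges is a forest, and so has more endpoints than edges. Apply Lemma 4.1. $\square$

For $k=2$ and $\omega=3$ we may start from $K_4$. The result is a perfect graph with 12 nodes on which CD2MP has a fixed point of value 6, although the MAP value is 4.

### 4.2 Large Blocks

Arrange $N$ holes in disjoint paths of $m$ holes each. Join consecutive holes by a pigeon of degree two, called a *link*. Give each hole enough *slots* to bring its degree up to $\omega$. The number of slots is
$$S=(\omega-2)N+2N/m\ \ge\ N.$$

Order the slots uniformly at random. Group the first $2a$ into $a$ pairs and the next $3b$ into $b=\lfloor(S-2a)/3\rfloor$ triples. Each group becomes a *random pigeon*, with an edge to the hole of each of its slots. The resulting multigraph has maximum degree at most $\omega$, at most $\omega N$ edges, and

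$$|P|=N-\frac Nm+a+b\ \ge\ \frac{(\omega+1)N-N/m+a-2}{3}. \tag{2}$$

Call a set $Z$ of random pigeons *bad* if $1\le|Z|\le k$ and its slots lie in at most $|Z|$ disjoint subpaths that have at most $k$ holes in total.

Bad sets are the only obstacle to expansion. Suppose that $1\le|X|\le k$ and $|\mathrm{Ne}(X)|\le|X|$, and let $Z$ consist of the random pigeons in $X$. The links in $X$ join the holes of $\mathrm{Ne}(X)$ into
$$|\mathrm{Ne}(X)|-(|X|-|Z|)\le|Z|$$
subpaths. There is at least one subpath, so $Z$ is nonempty and bad. Deleting one pigeon from each bad set therefore leaves a $k$-expanding multigraph.

**Lemma 4.3.** *Let $2\omega k\le N$. Fix $i$ of the pairs and $j$ of the triples by their positions in the order, and put $u=i+2j$. They form a bad set with probability at most*
$$4^{2i+3j}\Big(\frac{2\omega\min\{k,mu\}}{S}\Big)^{u}.$$

*Proof.* Put $r=i+j$ and $t=2i+3j=r+u$. We may assume $1\le r\le k$. Number the slots along the paths, so that every subpath occupies an interval. The slots of the chosen pigeons form a uniformly random $t$-subset $z_1<\dots<z_t$.

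If the set is bad, mark the first element in each of its subpaths, and then mark further elements until exactly $r$ are marked. Each unmarked $z_h$ lies in the same subpath as $z_{h-1}$. The $u$ corresponding gaps $z_h-z_{h-1}$ are positive, are each at most $\omega m$, and sum to at most $\omega k$. The number of possible gap sequences is thus at most
$$\gamma=\min\Big\{\binom{\omega k}{u},\ (\omega m)^u\Big\}.$$

The subset is determined by the marked indices, the marked values and the gaps. Since $\binom St\binom tr=\binom Sr\binom{S-r}{u}$, the probability is at most
$$\frac{\binom tr\binom Sr\gamma}{\binom St}\ \le\ \frac{4^t\gamma}{\binom{S-r}{u}}.$$
Finally, $S-r\ge S/2\ge\omega k\ge u$. Hence $\binom{\omega k}{u}/\binom{S-r}{u}\le(2\omega k/S)^u$ and $\binom{S-r}{u}\ge(S/2u)^u$, which give the two bounds. $\square$

**Theorem 4.4.** *For each $\omega\ge3$ there is $c>0$ such that, for large $n$:*

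*(i) $\rho_\omega(n,k)\ge\frac{\omega+1}3+\Omega(\log n/k)$ if $\log n\le k\le c\sqrt{n\log n}$;*

*(ii) $\rho_\omega(n,k)\ge\frac{\omega+1}3-O(k/n)$ if $2\le k\le cn$.*

*Proof.* (i) Use a single path, with $m=N=\lfloor n/\omega\rfloor$, and let $a=\lfloor N\ln N/(256\omega k)\rfloor$. The range of $k$ ensures that $2a\le S$, $2\omega k\le N$ and $a\ge\sqrt N$. By Lemma 4.3 and $b\le S$, the expected number of bad sets is at most
$$\sum_{i,j\ge0}\frac{a^ib^j}{i!\,j!}\,16^i\,64^j\Big(\frac{2\omega k}{S}\Big)^{i+2j}\ \le\ \exp\Big(\frac{32\omega ak}{N}+\frac{256\omega^2k^2}{N}\Big).$$
For small $c$, both terms in the exponent are at most $(\ln N)/8$. Some outcome therefore becomes $k$-expanding after at most $N^{1/4}$ deletions. By (2) and Lemma 4.1,
$$\rho_\omega(n,k)\ \ge\ \frac{\omega+1}3+\frac{a-3-3N^{1/4}}{3N}\ =\ \frac{\omega+1}3+\Omega\Big(\frac{\log n}k\Big).$$

(ii) Let $a=0$ and $m=\lfloor n/(2^{12}\omega^3k)\rfloor$, which is positive for small $c$. Let $N$ be the largest multiple of $m$ not exceeding $n/\omega$. Then $N\ge n/(2\omega)\ge2\omega k$. Using $\min\{k,2mj\}^2\le2mjk$ and $eb\le S$, the expected number of bad sets is at most
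$$\sum_{j\ge1}\Big(\frac{eb}{j}\Big)^j\Big(\frac{512\omega^2mjk}{S^2}\Big)^j\ \le\ \sum_{j\ge1}\Big(\frac{512\omega^2mk}{N}\Big)^j\ \le\ \sum_{j\ge1}4^{-j}\ <\ 1.$$
Some outcome has no bad set. By (2), its ratio is at least $\frac{\omega+1}3-\frac1{3m}-\frac2{3N}$. $\square$

For $c_1\log n\le k<\log n$, the lower bound in Theorem 3.1(b) follows from the example for block size $\lceil\log n\rceil$.

**Corollary 4.5.** *The two bounds of Theorem 4.4, in the same ranges of $k$, also hold for the locality gap of unweighted $\omega$-set packing with at most $n$ sets, when a swap may insert up to $k$ sets.*

*Proof.* Take the stars of $H$ as the sets, padded to size $\omega$ with private elements. There are at most $\omega N/2+N\le n$ of them. The pigeons form a packing, and so do the holes. The latter is locally optimal, because inserting a set $X$ of pigeons forces the removal of $\mathrm{Ne}(X)$. $\square$

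This extends the range of Fürer and Yu (2014) from order $n^{1/5}$ to order $\sqrt{n\log n}$. It also raises the bound of Sviridenko and Ward (2013) from $\omega/3$ to $(\omega+1)/3-\varepsilon$, for swaps of size $\Omega(\varepsilon n)$.

## 5 GUARANTEES FOR FIXED POINTS

Throughout this section, $G$ is perfect with at most $n$ nodes and clique number at most $\omega$, where $n\ge2$. The vector $y$ is a $k$-fixed point with $k\ge2$, and $T$ is its set of tight nodes. A *trace* is a set $C\cap T$ with $y_C>0$.

### 5.1 Pairs of Cliques

**Lemma 5.1.** *Let $C_1,\dots,C_s$ be traces and $K_1,\dots,K_t$ cliques of $G[T]$, with repetitions allowed and $s+t\le k$. If $\sum_j\mathbf 1_{K_j}\ge\sum_i\mathbf 1_{C_i}$, then $t\ge s$. If moreover $t=s$, the two sums are equal.*

*Proof.* Form a direction $d$ by adding one unit to a maximal clique containing each $K_j$, and subtracting one unit from a clique of positive weight with trace $C_i$ for each $i$. It is supported on a block $B$ of size at most $k$. For small $\eta>0$, the point $y+\eta d$ is feasible and changes the objective by $\eta(t-s)$. Hence $t\ge s$.

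If $t=s$, then $y+\eta d\in M_B(y)$. As $y$ is in the relative interior of this set, $y-\eta'd$ is feasible for some $\eta'>0$. So $d$ cannot increase the coverage of a tight node, and the sums are equal. $\square$

**Theorem 5.2.** *For $\omega\ge2$, every 2-fixed point has value at most $(\omega/2)\,\alpha(f)$.*

*Proof.* By Lemma 5.1 with $s=1$ and $t=0$, no trace is empty. If $\{v\}$ is a trace, then $v$ has no tight neighbor $w$, since the clique $\{v,w\}$ would contradict the lemma with $s=t=1$. Let $T_0$ be the set of such nodes $v$, and let $T_1=T\setminus T_0$. Every trace is either a singleton in $T_0$ or a subset of $T_1$ with at least two nodes.

Let $Y$ be the total weight of the cliques with traces of the second kind. Let $\alpha_1$ be the largest weight of a stable set in $G[T_1]$. Then
$$\sum_Cy_C=f(T_0)+Y,\qquad \alpha(f)\ge f(T_0)+\alpha_1.$$
If $Y=0$, then $y$ is optimal. Otherwise

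$$\sum_Cy_C\Big/\alpha(f)\ \le\ \max\{1,\ Y/\alpha_1\}. \tag{3}$$

Tightness gives $2Y\le f(T_1)$. An $\omega$-coloring of $G$ gives $f(T_1)\le\omega\alpha_1$. Thus $Y/\alpha_1\le\omega/2$. $\square$

The case $\omega=2$ is the clique number two theorem of Foulds et al. (2011). From now on we assume $\omega\ge3$ and $Y>0$, and bound $Y/\alpha_1$.

### 5.2 Beyond Logarithmic Blocks

We first use perfection to turn $y$ into a system of pigeons and holes of polynomial size.

**Lemma 5.3.** *There are a multiset $P$ of traces in $T_1$, with at most $n$ distinct members, and a multiset $Q$ of cliques, such that*
$$\sum_{C\in P}\mathbf 1_C=\sum_{K\in Q}\mathbf 1_K,\qquad 1\le|Q|\le n^3,\qquad \frac Y{\alpha_1}\le\frac{|P|}{|Q|}+\frac{\omega}{n^2}.$$

*Proof.* Consider the polytope of nonnegative weights $z$ on the traces in $T_1$ for which $\sum z_C\mathbf 1_C=f$ on $T_1$. Choose a vertex maximizing $Z=\sum z_C$. It has at most $n$ nonzero entries, and $Z\ge Y$ because $y$ gives a point of the polytope.

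Put $\lfloor n^3z_C/Z\rfloor$ copies of $C$ in $P$, so that $n^3-n\le|P|\le n^3$. The vector $g=\sum_{C\in P}\mathbf 1_C$ satisfies $\alpha(g)\le|P|$ and $\alpha(g)\le n^3\alpha_1/Z$. Let $Q$ be the decomposition of $g$ given by (P2). Then $|P|/|Q|\ge(1-n^{-2})Y/\alpha_1$, and the claim follows from $Y/\alpha_1\le\omega/2$. $\square$

Call the members of $P$ pigeons and those of $Q$ holes. For each node $v$, match the pigeons containing $v$ bijectively with the holes containing $v$, using edges *labeled* $v$. In the resulting multigraph $H$, pigeons have degree at least two and holes have degree at most $\omega$. Lemma 5.1 gives the following property.

> **(H)** Let $X\subseteq P$ and $\mathrm{Ne}(X)\subseteq W\subseteq Q$, with $|X|+|W|\le k$. Then $|X|\le|W|$. If equality holds, every edge at $W$ ends in $X$.

To find violations of (H), we need small subgraphs with more edges than vertices. The case $s=1$ of the next lemma goes back to Berman and Fürer (1994), and Golovnev et al. (2021) give a version with $\log L$ in place of $\log(L/s)$. Write $e(W)$ for the number of edges with all ends in $W$. Loops are allowed and contribute two to the degree.

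**Lemma 5.4.** *If a multigraph has $L$ vertices and at least $5L$ edges, and $1\le s\le L$ is an integer, then some vertex set $W$ has $e(W)\ge|W|+s$ and $|W|\le s\,(9+2\log(L/s))$.*

*Proof.* Repeatedly delete vertices of degree at most four. The number of edges minus four times the number of vertices never decreases, so it remains at least $L$. If at most $s$ vertices remain, take them all. Otherwise start with any $s$ of the remaining vertices as $W$.

Suppose that $e(W)<|W|+s$. Since $|W|\ge s$, at least $5|W|-2e(W)\ge s$ edges leave $W$. Grow a breadth-first forest from $W$ to depth $D=1+\lceil\frac12\log(L/s)\rceil$.

Some edge between reached vertices is neither a forest edge nor inside $W$. If not, the first layer would have at least $s$ vertices, and every vertex in layers $1,\dots,D-1$ would have at least four children. Layer $D$ alone would then have at least $L$ vertices, which is impossible.

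Add to $W$ the forest paths to both ends of this edge. This adds at most $2D$ vertices and increases $e(W)-|W|$ by at least one. Initially $e(W)-|W|\ge-s$, so at most $2s$ rounds are needed, and at the end $|W|\le s+4sD$. $\square$

Let $p_2$, $p_3$ and $p_4$ count the pigeons of degree two, three, and at least four. Let $\Gamma$ be the multigraph on $Q$ whose edges are the pigeons of degree two. Fix an integer $m\ge1$ with

$$31\,\omega m\log n\le k. \tag{4}$$

Call a component of $\Gamma$ *small* if it has fewer than $m$ holes, and *large* otherwise. Let $\tau$ be the number of small components that are trees.

**Lemma 5.5.** *We have $p_2\le|Q|-\tau+8|Q|/m$. Moreover, the holes adjacent to pigeons of degree at least three are covered by at most $\tau+2|Q|/m$ disjoint subtrees of $\Gamma$, each with at most $\omega m$ holes.*

*Proof.* A small component with $h$ holes that is not a tree has at least $h$ edges. Applying (H) to $h$ of them shows that no other pigeon is adjacent to the component. In particular it has exactly $h$ edges.

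In each large component, root a spanning tree and repeatedly cut off a minimal subtree of descendants having at least $m$ holes. Each such piece has at most $1+\omega(m-1)\le\omega m$ holes, and at most one smaller piece is left over. The large components thus yield $L\le2|Q|/m$ pieces in total.

Contract the pieces, and suppose that $L\ge1$ and at least $5L$ edges remain on them. Lemma 5.4 with $s=1$ gives a set $W$ of at most $9+6\log n\le15\log n$ pieces spanning at least $|W|+1$ edges. These pieces contain $h\le\omega m|W|$ holes and $h-|W|$ tree edges. So $h+1$ pigeons have all their neighbors among $h$ holes. By (4) we have $2h+1\le k$, which contradicts (H).

The large components therefore have at most $4L$ more edges than holes, and the bound on $p_2$ follows. The $L$ pieces and the $\tau$ small trees are the required subtrees. $\square$

We call these subtrees *clusters*. Counting the edges of $H$ gives $2p_2+3p_3+4p_4\le\omega|Q|$. Adding the bound on $p_2$, we obtain

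$$3|P|+p_4+\tau\ \le\ (\omega+1+8/m)\,|Q|. \tag{5}$$

**Theorem 5.6.** *For $\omega\ge3$ and $2\le k\le n$, we have $\rho_\omega(n,k)\le\frac{\omega+1}3+O(\log n/k)$.*

*Proof.* If $k<31\omega\log n$, use Theorem 5.2. Otherwise take $m=\lfloor k/(31\omega\log n)\rfloor$ in (5), and apply Lemma 5.3 and (3). $\square$

### 5.3 Beyond Square Root Blocks

To get below $(\omega+1)/3$ we must use the pigeons of degree three. When (5) is nearly tight, there are many such pigeons and few clusters, so a small set of clusters should be overloaded. However, $H$ may have about $n^3$ pigeons, and we must first reduce this to order $n$ by sampling. The next lemma makes the sampling possible.

**Lemma 5.7.** *The edges of $H$ from a cluster to pigeons of degree three have distinct labels.*

*Proof.* Let the cluster have holes $K_1,\dots,K_h$ and tree edges $C_1,\dots,C_{h-1}$. Suppose that the label $v$ occurs twice, and put $g=\sum_i\mathbf 1_{C_i}+\mathbf 1_{\{v\}}$. Then $g+\mathbf 1_{\{v\}}\le\sum_j\mathbf 1_{K_j}$.

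A stable set avoiding $v$ has $g$-weight at most $h-1$, by the definition of $g$. So does a stable set containing $v$, by the last inequality. By (P2), $g$ is a sum of at most $h-1$ clique vectors. These cover the $h-1$ traces $C_i$ with a surplus at $v$, which contradicts Lemma 5.1 because $2h\le k$. $\square$

Write $F(R)$ for the set of these labels at a cluster $R$. With the notation of the proof,

$$\sum_{j=1}^{h}\mathbf 1_{K_j}\ \ge\ \sum_{i=1}^{h-1}\mathbf 1_{C_i}+\mathbf 1_{F(R)}. \tag{6}$$

**Theorem 5.8.** *For each $\omega\ge3$ there are $c,c'>0$ such that, for large $n$ and $c'\sqrt n\log n\le k\le cn$,*
$$\rho_\omega(n,k)\le\frac{\omega+1}3-\Omega\Big(\frac k{n\log(n/k)}\Big).$$

*Proof.* Let $m$ satisfy (4) and $20000\le m\le\sqrt n$. Suppose that

$$|P|/|Q|\ \ge\ (\omega+1)/3-1/m. \tag{7}$$

We show that this forces $k<c_3(n/m)\log m$ for a constant $c_3\ge1$, and then choose $m$.

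*Step 1: there are few clusters.* By (5) and (7), $p_4+\tau\le11|Q|/m$. Together with Lemma 5.5 this gives
$$p_3=|P|-p_2-p_4\ \ge\ \Big(\frac{\omega-2}3-\frac{20}m\Big)|Q|\ \ge\ \frac{|Q|}4.$$
The number $J$ of clusters therefore satisfies $J\le13|Q|/m\le52p_3/m$.

*Step 2: sampling.* Put $\theta=2n/p_3$. If a trace occurs $z$ times among the pigeons of degree three, put $\lfloor\theta z\rfloor$ copies of it in a multiset $P'$. There are at most $n$ distinct traces, so $|P'|\ge n$.

Let $r_v$ be the number of pigeons of degree three containing $v$. Let $r'_v\le\theta r_v$ be the number of members of $P'$ containing $v$. By Lemma 5.7, exactly $r_v$ clusters $R$ have $v\in F(R)$.

Draw $L=\lceil832n/m\rceil$ clusters $R_1,\dots,R_L$ uniformly and independently. The number of indices $\ell$ with $v\in F(R_\ell)$ is binomial with mean
$$\mu=Lr_v/J\ \ge\ 8\theta r_v\ \ge\ 8r'_v.$$
Call $v$ *supplied* if this number is at least $r'_v$. When $r'_v\ge1$, Chebyshev's inequality bounds the probability that $v$ is not supplied by $\mu/(7\mu/8)^2\le8/49<1/6$. Hence, for some outcome, at least $n/2$ members of $P'$ have all three of their nodes supplied.

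Fix this outcome. For each $v$, assign its occurrences in those members to distinct indices $\ell$ with $v\in F(R_\ell)$. Each member then gives an ordered triple of indices in $\{1,\dots,L\}$.

Suppose that a set $W$ of indices contains all entries of $|W|+1$ of these triples. The sets $F(R_\ell)$ with $\ell\in W$ cover the corresponding members of $P'$, with multiplicity. Summing (6) over $\ell\in W$ gives $h\le\omega m|W|$ cliques that cover $(h-|W|)+(|W|+1)=h+1$ traces. By Lemma 5.1,

$$k<2\omega m|W|+1. \tag{8}$$

*Step 3: a small overloaded set.* We reduce triples to pairs by fixing indices of high degree, as in Alon and Feige (2009). Let $u=\lceil10L^2/n\rceil$. The range of $m$ gives $u=O(n/m^2)$ and $u+1\le L$.

Let $U$ consist of the $u$ indices that occur most often as a first entry. At least $(u/L)(n/2)\ge5L$ triples begin in $U$. Their last two entries form a multigraph on $\{1,\dots,L\}$. Lemma 5.4 with $s=u+1$ gives a set $W'$ spanning at least $|W'|+u+1$ of its edges.

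The set $W=U\cup W'$ then contains all entries of at least $|W|+1$ triples. Since $L/s\le n/(10L)\le m$, we have $|W|=O((n/m^2)\log m)$. By (8), $k<c_3(n/m)\log m$, as claimed.

*Step 4: the choice of $m$.* Put $x=n/k$ and $m=\lceil3c_3x\log x\rceil$. If $c$ is small enough, then $20000\le m\le x^3$, and so $c_3(n/m)\log m\le k$. If $c'\ge\max\{6c_3,31\omega\}$, then $m\le\sqrt n$ and (4) holds. Thus (7) is false for this $m$. Lemma 5.3 and (3) now give
$$\rho_\omega(n,k)\ \le\ \frac{\omega+1}3-\frac1m+\frac\omega{n^2}\ \le\ \frac{\omega+1}3-\frac1{2m}$$
for large $n$. $\square$

## 6 DISCUSSION

The optimality of CD2MP at clique number two is the first case of a tight approximation ratio, $\omega/2$. For fixed $\omega\ge3$, larger blocks leave this worst case unchanged until their size reaches order $\log n$. They then improve it towards $(\omega+1)/3$, and no sublinear block size gains a further constant. Monotone descent on (1) therefore needs blocks of $\Omega(n)$ cliques to be exact from every feasible start, even for clique number three and unit weights.

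Our results concern the dual value at the worst fixed point. They do not describe the fixed points reached from a particular initialization or under random weights, so they are consistent with the experiments of Foulds et al. (2011). They also treat $\omega$ as a constant.

Two logarithmic gaps remain. The block size at which the ratio crosses $(\omega+1)/3$ is located only between orders $\sqrt{n\log n}$ and $\sqrt n\log n$. The second-order terms in Theorem 3.1(c) differ by a factor of $\log(n/k)$, which enters through Lemma 5.4 in Step 3.
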